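# Exploration Using Without-Replacement Sampling of Actions Can Be Exponentially Inferior: The Exact Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent searching for a goal in a Markov decision process may sample the actions at each state with or without replacement. Carden and Walker showed that sampling without replacement can increase the expected time to reach the goal, and asked how large the loss can be. We determine the worst case for every number of states $N$ and every number of actions $M$. The supremum of the ratio of the two expected hitting times is exactly $\kappa_M^{N-2}$, where $\kappa_M=\max_{u>0}(1+1/u)\left(1-(1+u/M)^{-M}\right)$. The constants increase from $\kappa_2=9/8$ to a limit of about $1.298$. We also determine the best case to within a factor of two.

**Keywords:** balanced wandering; without-replacement sampling; hitting times; relative entropy; Markov decision processes

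## 1. Introduction

Sampling without replacement finds things sooner, including things one would prefer not to find. Suppose an urn holds one white marble and one black marble. Drawing white leads into a trap, while each black draw ends the game safely with probability $1/2$. The chance of being trapped is $2/3$ with replacement and $3/4$ without, a ratio of $9/8$. If the trap lies behind several such urns, the ratios multiply.

Comparisons of the two sampling schemes more often favor sampling without replacement. Examples include Hoeffding's inequality for convex functions of a sample sum [1] and the analysis of random reshuffling in optimization [2]. For walks on graphs, Zhou, Zhang and Das [3] choose neighbors without replacement in order to reduce asymptotic variance.

In reinforcement learning, the corresponding strategy is the *balanced wandering* of Kearns and Singh [4], which always plays a least-tried action of the current state. It resembles a rotor walk whose cyclic order is reshuffled after each turn. Holroyd and Propp [5] bound the difference between long-run averages of rotor hitting times and their Markov chain counterparts. Chan [6, Proposition 3.4] shows that expected visit counts agree exactly on a finite graph when the initial rotors form a uniform oriented spanning forest. Neither result covers a single run with independently shuffled states.

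The closest earlier work is by Carden and Walker [7]. They proved that with two states, balanced wandering reaches the goal at least as quickly in expectation as uniformly random actions do. Their main result, Theorem 3, shows that this can fail with three or more states. In their examples each step reaches the goal with probability close to one, so the two expected times are close to each other. They asked how much worse balanced wandering can be, and conjectured from experiments that the effect matters less in larger processes. We know of no later bound on the loss.

This paper finds the exact worst-case ratio. It is exponential in the number of states and increasing in the number of actions. The extremal examples are rows of urns like the one above, and the main work is to prove that no arrangement of cycles does worse. The proof uses two classical tools: the last-exit argument behind the BEST theorem [8], and the replacement of a history-dependent policy by a memoryless one with the same expected counts [9,10]. Together with Gibbs' inequality, they reduce the problem to a new inequality for a single random permutation.

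Section 2 fixes notation. Section 3 proves the inequality for one state, and Section 4 states and proves the main theorem. Section 5 gives numerical values and treats dead ends and the best case. Section 6 lists open questions. Appendix A contains the calculus estimates.

## 2. Preliminaries

Consider a Markov decision process (MDP) with states $S=\{1,\dots,N\}$ and actions $A=\{1,\dots,M\}$, where $N,M\ge2$. The process starts in state $1$, and the goal is state $N$. Action $a$ moves the process from $i$ to $j$ with probability $\Pr(i,j,a)$. Unless stated otherwise, the goal is accessible from every state. As in [7], we compare two strategies.

- **Random Action Selection (RAS):** actions are independent and uniform on $A$.
- **Balanced Wandering (BW):** each state has its own sequence of independent uniform permutations of $A$, and successive visits to the state use successive actions from that sequence.

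Let $\tau_R$ and $\tau_B$ be the hitting times of the goal. For $y\ne N$, let $G_R(y)$ and $G_B(y)$ be the expected numbers of visits to $y$ before those times, counting time zero. Thus
$$\mathbb E[\tau_R]=\sum_{y\ne N}G_R(y),\qquad \mathbb E[\tau_B]=\sum_{y\ne N}G_B(y).$$

**Definition 1.** For $u>0$, let
$$z(u)=\frac{1-(1+u/M)^{-M}}{u}=\int_0^1\Big(1+\frac{ut}{M}\Big)^{-M-1}dt,\qquad K(u)=(1+u)z(u),$$
with $z(0)=K(0)=1$. Set $\kappa_M=\max_{u>0}K(u)$.

Bernoulli's inequality gives $K(u)>1$, and $K(u)\to1$ as $u\to0$ or $u\to\infty$. So the maximum exists and $\kappa_M>1$. Since $(1+u/M)^M$ increases strictly with $M$, so does $\kappa_M$.

**Definition 2.** A *word* is a finite sequence of actions. If $\nu$ is a probability law on the permutations of $A$, then $\nu(\alpha)$ denotes the probability that a concatenation of independent permutations with law $\nu$ begins with the word $\alpha$. We write $U$ for the uniform law. A *weight vector* is a vector $w\in[0,\infty)^A$ with $\sum_a w_a=M$. The product of the weights of the letters of $\alpha$ is denoted $w(\alpha)$.

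Divide the positions of a word into consecutive *blocks* of length $M$, the last of which may be incomplete. Each of $\nu(\alpha)$, $U(\alpha)$ and $w(\alpha)$ factors over the blocks. We write $\operatorname{GM}_\beta$ for the geometric mean over all orderings $\beta$ of a given set of actions.

## 3. An Inequality for One State

We want a law on permutations that imitates the weighting of words by $w$. When all letters are averaged over, this can be done without loss.

**Lemma 1.** *For every weight vector $w$ there is a law $\nu$ such that, for every $D\subseteq A$ and with $\beta$ ranging over the orderings of $D$,*
$$\operatorname{GM}_\beta\,\nu(\beta)\ge U(\beta)w(\beta).$$

The right side does not depend on the ordering. In this lemma and in Lemma 3 we may assume that all weights are positive, since the general case follows by taking a convergent subsequence of laws.

**Proof.** When the set $E$ of actions has already been drawn, draw $a\notin E$ with probability
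$$\frac{w_a}{M}+\frac{\sum_{b\in E}w_b}{M(M-|E|)}
=\frac{w_a}{M-|E|}\cdot\frac{M-|E|+\sum_{b\in E}w_b/w_a}{M}.$$
These probabilities sum to one. By the arithmetic–geometric mean inequality, the last fraction is at least $\prod_{b\in E}(w_b/w_a)^{1/M}$. Hence
$$\nu(\beta)\ge U(\beta)w(\beta)\prod_{r<s}(w_{\beta_r}/w_{\beta_s})^{1/M}.$$
Reversing $\beta$ inverts the final product, so its geometric mean is one. □

Summing over all words of $k$ distinct letters shows that the $k$th elementary symmetric mean of $w$ is at most one. This is the case of Maclaurin's inequality used in [7] for two states. For more states, we need a version of Lemma 1 in which the last letter is held fixed.

That version uses some auxiliary functions. Put $\gamma=1-1/M$. For $u\ge0$ and $\lambda>-1$, define
$$L(u)=\begin{cases}\dfrac{3u}{6-2u},&u\le 3/2,\\[2mm] u,&u\ge3/2,\end{cases}\qquad \mu(\lambda)=\min\Big\{1,\frac{3\lambda}{3+2\lambda}\Big\},$$
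$$x(u)=\frac{u-L(u)}{1+L(u)},\qquad V(u)=1+L(u)+\frac{u-L(u)}{M}.$$
The function $L$ is continuous, with $0\le L(u)\le u$. The function $\mu$ is nondecreasing, with $\mu(\lambda)\le\lambda$. The following estimates are proved in Appendix A.

**Lemma 2.** *Let $\Lambda>0$, $\theta=\Lambda/M$, $\sigma=\mu(L(\Lambda))$ and $h(t)=(1+\theta t)^{-M-1}$. For $0<t\le1$ and $\lambda>-1$:*

(a) $\displaystyle 1-(1+\lambda)\int_0^te^{-(\lambda+\mu(\lambda))s}\,ds\ge(1-t)e^{-\lambda t}$;

(b) $\displaystyle \frac1t\int_0^t\log h(s)\,ds\ge\log h(t)+\sigma t$;

(c) $V(\Lambda)\,z(\Lambda(1-t))\ge e^{\sigma t}$;

(d) $K(\Lambda)\,e^{\gamma x(\Lambda)^2/2}\le\min\{\kappa_M,\ (1+\theta)^{(M-1)/2}\}$.

**Lemma 3.** *For every weight vector $w$ there is a law $\nu$ with both of the following properties.*

1. *For every $D\subset A$ and $a\notin D$, with $\beta$ ranging over the orderings of $D$,*
$$\operatorname{GM}_\beta\,\nu(\beta a)\ge\kappa_M^{-1}\,U(\beta a)\,w(\beta a).$$
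2. *With $\alpha$ ranging over the orderings of $A$,*
$$\operatorname{GM}_\alpha\,\nu(\alpha)\ge U(\alpha)w(\alpha).$$

**Proof.** If $w$ is constant, take $\nu=U$. Otherwise, relabel the actions so that $w_1$ is largest. We will give each action an independent clock and list the actions in the order in which their clocks ring.

*Choice of parameters.* For $\Lambda\ge0$, write $\theta=\Lambda/M$, $L=L(\Lambda)$ and $v_b=(1+\theta)w_b$. For $b\ne1$, let $\lambda_b=\min\{v_b-1,L\}$. The sum of the $\lambda_b$ is continuous in $\Lambda$, is negative at $0$, and tends to infinity. Fix $\Lambda>0$ with
$$\sum_{b\ne1}\lambda_b=0. \tag{1}$$
Take $\sigma$ and $h$ as in Lemma 2, and set
$$C=z(\Lambda)\,v_1\prod_{b\ne1}\frac{v_b}{1+\lambda_b}.$$
We claim that
$$v_1\ge V(\Lambda),\qquad C\le\min\{\kappa_M,\ (1+\theta)^{(M-1)/2}\}. \tag{2}$$

For $b\ne1$, let $\delta_b=v_b-1-\lambda_b\ge0$. Since $\sum_bv_b=M+\Lambda$, Equation (1) gives $v_1=1+\Lambda-\sum_{b\neq 1}\delta_b$. If every $\delta_b$ vanishes, then $v_1=1+\Lambda\ge V(\Lambda)$ and $C=K(\Lambda)$, so (2) follows from Lemma 2(d).

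Otherwise, put $\delta_1=v_1-1-L$. Then $\delta_1$ is the largest of $\delta_1,\dots,\delta_M$, and these numbers sum to $\Lambda-L$. Hence $v_1\ge V(\Lambda)$. Writing $x=x(\Lambda)$, we have $1+\Lambda=(1+L)(1+x)$, and therefore
$$C=z(\Lambda)(1+L)\prod_{b\in A}\Big(1+\frac{\delta_b}{1+L}\Big)\le K(\Lambda)\frac{(1+x/M)^M}{1+x}\le K(\Lambda)e^{\gamma x^2/2}.$$
The last step follows by integrating $(1+s/M)^{-1}-(1+s)^{-1}\le\gamma s$ over $[0,x]$. Lemma 2(d) again gives (2).

*The clocks.* Let $T_1$ have density $f_1=h/z(\Lambda)$ on $[0,1]$. For $b\ne1$, let $T_b$ have density
$$f_b(t)=(1+\lambda_b)e^{-\rho_bt},\qquad \rho_b=\lambda_b+\mu(\lambda_b),$$
on $[0,1]$. By Lemma 2(a) this has mass at most one, and we spread the remaining mass uniformly over $(1,2)$. Let $\nu$ be the law of the increasing order of the independent times $T_b$.

For $0<t<1$, define
$$g_b(t)=\exp\Big(\frac1t\int_0^t\log f_b(s)\,ds\Big),\qquad n_b(t)=\frac{P(T_b>t)}{1-t}.$$
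For $b\ne1$, the bound $\mu(\lambda_b)\le\min\{\sigma,\lambda_b\}$ and Lemma 2(a) give
$$f_b(t)\ge(1+\lambda_b)e^{-\lambda_bt-\sigma t},\qquad g_b(t)\ge(1+\lambda_b)e^{-\lambda_bt},\qquad n_b(t)\ge e^{-\lambda_bt}. \tag{3}$$
Because $h(t+s)\ge h(t)h(s)$, we have $n_1(t)\ge f_1(t)z(\Lambda(1-t))$. Thus Lemma 2(b,c) and (2) give
$$g_1(t)\ge e^{\sigma t}f_1(t),\qquad n_1(t)\ge e^{\sigma t}f_1(t)/v_1. \tag{4}$$

*Property 1.* Let $k=|D|$, and let $I_\beta(t)$ be the probability that the clocks of $D$ all ring in $[0,t]$, in the order $\beta$. If $\xi_1<\dots<\xi_k$ are uniform order statistics on $[0,t]$, Jensen's inequality gives
$$I_\beta(t)=\frac{t^k}{k!}\,\mathbb E\prod_rf_{\beta_r}(\xi_r)\ge\frac{t^k}{k!}\exp\sum_r\mathbb E\log f_{\beta_r}(\xi_r).$$
An order statistic of uniformly random rank is uniform on $[0,t]$. Hence
$$\operatorname{GM}_\beta I_\beta(t)\ge\frac{t^k}{k!}\prod_{b\in D}g_b(t). \tag{5}$$
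Now condition on $T_a=t\in[0,1]$. By Hölder's inequality, a geometric mean of integrals is at least the integral of the geometric mean. So
$$\operatorname{GM}_\beta\,\nu(\beta a)\ge\int_0^1\frac{t^k(1-t)^{M-k-1}}{k!}\Big[f_a(t)\prod_{b\in D}g_b(t)\prod_{b\notin D\cup\{a\}}n_b(t)\Big]dt.$$

Apply (3) and (4) to the bracket. The factors $e^{-\lambda_bt}$ cancel by (1). If $a=1$, no factor $e^{\pm\sigma t}$ occurs. If $a\ne1$, the factor $e^{-\sigma t}$ from $f_a$ cancels the factor $e^{\sigma t}$ from $g_1$ or $n_1$. Since $v_b\ge1+\lambda_b$ for $b\ne1$, the bracket is in every case at least
$$\frac{h(t)}{C}\prod_{b\in D\cup\{a\}}v_b=\frac{h(t)}{C}(1+\theta)^{k+1}w(\beta a).$$
The substitution $s=(1+\theta)t/(1+\theta t)$ gives the beta integral
$$\int_0^1t^k(1-t)^{M-k-1}h(t)\,dt=\frac{k!\,(M-k-1)!}{M!\,(1+\theta)^{k+1}}. \tag{6}$$
As $U(\beta a)=(M-k-1)!/M!$ and $C\le\kappa_M$, Property 1 follows.

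*Property 2.* Fix the set $D$ of actions preceding action $1$ and the set $E$ of actions following it. Condition on $T_1=t$. Use (5) for $D$, and its analogue on $[t,1]$ for $E$. For $b\ne1$, the geometric means of $f_b$ on these two intervals are
$$(1+\lambda_b)e^{-\rho_bt/2}\qquad\text{and}\qquad(1+\lambda_b)e^{-\rho_b(1+t)/2}.$$
Also, $\sum_{b\ne1}\rho_b\le2\sum_{b\ne1}\lambda_b=0$. By Hölder's inequality and (6), the geometric mean of $\nu$ over the permutations with these sets $D$ and $E$ is at least
$$\frac{\prod_{b\in A}w_b}{M!\,C}\,(1+\theta)^{|E|}\exp\Big(-\frac12\sum_{b\in E}\rho_b\Big).$$
In a uniform permutation, each $b\ne1$ belongs to $E$ with probability $1/2$. Therefore
$$\operatorname{GM}_\alpha\,\nu(\alpha)\ge U(\alpha)w(\alpha)\,\frac{(1+\theta)^{(M-1)/2}}{C}\exp\Big(-\frac14\sum_{b\ne1}\rho_b\Big)\ge U(\alpha)w(\alpha),$$
where the last step uses (2). □

## 4. The Exact Worst Case for $N\ge2$

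**Theorem 1.** *Let $N,M\ge2$.*

1. *Every MDP with $N$ states and $M$ actions satisfies $G_B(y)\le\kappa_M^{N-2}G_R(y)$ for all $y\ne N$. Consequently,*
$$\mathbb E[\tau_B]\le\kappa_M^{N-2}\,\mathbb E[\tau_R].$$
2. *The constant is best possible. Let $u$ maximize $K$, put $q=(1+u/M)^{-1}$, and for $0<\eta<1$ define*
$$\begin{aligned}
&\Pr(i,i+1,1)=1, &&i\le N-2,\\
&\Pr(i,i,a)=q,\quad \Pr(i,N,a)=1-q, &&i\le N-2,\ a\ne1,\\
&\Pr(N-1,N-1,a)=1-\eta,\quad \Pr(N-1,N,a)=\eta, &&a\in A.
\end{aligned} \tag{7}$$
*Then $\mathbb E[\tau_B]/\mathbb E[\tau_R]\to\kappa_M^{N-2}$ as $\eta\to0$.*

For $N=2$ this is the inequality of [7, Theorem 2]. For $N\ge3$ it replaces the existence statement of [7, Theorem 3] by the exact supremum.

The exponent has a simple explanation. On a path ending at $y$, the departures from a state can be reordered within blocks, provided that the last departure from each state other than $y$ stays last. Blocks that can be freely reordered give BW no advantage in reaching $y$. A block with a fixed last letter gives it a factor of at most $\kappa_M$. There are at most $N-2$ such blocks, however long the path is.

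**Proof.** Fix $y\ne N$. Let $\Omega$ be the set of finite state–action paths $\omega=(s_0,a_0,\dots,a_{n-1},s_n)$ that start at $1$, end at $y$ and avoid $N$. Earlier visits to $y$ are allowed. Let $\alpha_i=\alpha_i(\omega)$ be the word of actions used at state $i$, and let $p(\omega)=\prod_t\Pr(s_t,s_{t+1},a_t)$. The probabilities that the two processes begin with $\omega$ are
$$P_R(\omega)=p(\omega)\prod_iM^{-|\alpha_i|},\qquad P_B(\omega)=p(\omega)\prod_iU(\alpha_i). \tag{8}$$
Their sums over $\Omega$ are $G_R(y)$ and $G_B(y)$.

We may assume $G_B(y)>0$. Let $Z$ be the sum of $P_B$ over the paths in $\Omega$ of length at most $T$, with $T$ large enough that $Z>0$. Let $Q=P_B/Z$ on these paths. It suffices to prove $Z\le\kappa_M^{N-2}G_R(y)$ and let $T\to\infty$.

*Step 1: reordering departures.* Record a path $\omega\in\Omega$ by listing, at each state, its successive departures as pairs (action, next state). Permute the list at state $i$, keeping its last entry fixed if $i\ne y$. We show by the last-exit argument of [8] that the new lists also describe a path in $\Omega$.

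Start at $1$ and follow the lists until the current state's list is exhausted. The total numbers of incoming and outgoing entries at each state are unchanged, so this can happen only at $y$. The unused entries then enter and leave each state equally often, and none leaves $y$.

Suppose some list has an unused entry. Among the states with such a list, choose the state $j$ whose last visit in $\omega$ is latest. Then $j\ne y$, and its last entry is unused. That entry leads to a state $j'$ whose last visit in $\omega$ is later still. But $j'$ has an unused incoming entry, and hence an unused outgoing one. This contradicts the choice of $j$.

The operation is invertible and preserves length and $p(\omega)$. If the permutation preserves blocks, it also preserves $U(\alpha_i)$. Consequently, under $Q$ and given $|\alpha_i|$, the law of $\alpha_i$ is invariant under the block-preserving permutations of positions that fix the last position. For $i=y$, it is invariant under all block-preserving permutations.

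*Step 2: a memoryless process with the same counts.* Let $\phi(i,a,j)$ be the expected number, under $Q$, of moves from $i$ to $j$ by action $a$. Put
$$\phi(i,a)=\sum_j\phi(i,a,j),\qquad\phi(i)=\sum_a\phi(i,a),\qquad m(i)=\phi(i)+\mathbf 1_{\{i=y\}}.$$
Counting arrivals gives
$$m(j)=\mathbf 1_{\{j=1\}}+\sum_{i,a}\phi(i,a,j). \tag{9}$$

Define a Markov process, started at $1$, on the states with $m(i)>0$. At $y$ it halts with probability $1/m(y)$. Whenever it continues from a state $i$, it chooses action $a$ with probability $\phi(i,a)/\phi(i)$ and then moves to $j$ with probability $\phi(i,a,j)/\phi(i,a)$.

This process can reach $y$ from each of its states, so it halts in finite expected time. Its expected visit counts are the unique solution of their balance equations, and (9) shows that $m$ solves those equations. Its path law $Q'$ therefore has the same expected counts $\phi(i,a,j)$ as $Q$.

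On paths using only moves with $\phi(i,a,j)>0$, the function $\log(P_R/Q')$ is affine in the move counts. By Jensen's inequality,
$$\mathbb E_Q\log\frac{P_R}{Q'}=\mathbb E_{Q'}\log\frac{P_R}{Q'}\le\log G_R(y). \tag{10}$$

*Step 3: restoring the permutations.* For each state $i$ with $\phi(i)>0$, define a weight vector $w^i$ by $w^i_a=M\phi(i,a)/\phi(i)$. Choose $\nu_i$ from Lemma 1 if $i=y$, and from Lemma 3 otherwise. Factor over the blocks of $\alpha_i$ and average over the permutations allowed by Step 1. This gives
$$\mathbb E_Q\log\frac{\nu_i(\alpha_i)}{U(\alpha_i)w^i(\alpha_i)}\ge\begin{cases}0,&i=y,\\-\log\kappa_M,&i\ne y.\end{cases} \tag{11}$$
For $i\ne y$, we used Property 1 of Lemma 3 on the block containing the last letter and Property 2 on all earlier blocks. The lemmas also show that $\nu_i(\alpha_i)>0$ on the support of $Q$.

Modify the process of Step 2 so that it reads its actions at $i$ from independent permutations with law $\nu_i$. Keep the halting rule and the transition rule, and discard the run if it picks an action with $\phi(i,a)=0$. Let $Q''(\omega)$ be the probability that it halts with path $\omega$. Then $\sum_\omega Q''(\omega)\le1$, and on the support of $Q$,
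$$\frac{Q''}{Q'}=\prod_{i:\,\phi(i)>0}\frac{M^{|\alpha_i|}\,\nu_i(\alpha_i)}{w^i(\alpha_i)}.$$
By (8) and (11),
$$\mathbb E_Q\log\frac{Q''}{Q'}\ge\mathbb E_Q\log\frac{P_B}{P_R}-(N-2)\log\kappa_M.$$
Gibbs' inequality gives $\mathbb E_Q\log(Q''/Q)\le0$. Therefore
$$\log Z=\mathbb E_Q\log\frac{P_B}{Q}\le\mathbb E_Q\log\frac{P_B}{Q''}\le\mathbb E_Q\log\frac{P_R}{Q'}+(N-2)\log\kappa_M.$$
Together with (10), this proves Part 1.

*Step 4: sharpness.* In the MDP (7), a state is never re-entered after it is left. From a state $i\le N-2$, RAS advances to $i+1$ with probability
$$r_R=\frac1{1+(M-1)(1-q)}=\frac1{q(1+u)}.$$
Under BW, the number of actions preceding action $1$ is uniform on $\{0,\dots,M-1\}$. So BW advances with probability
$$r_B=\frac1M\sum_{k=0}^{M-1}q^k=\frac{1-q^M}{qu}.$$
Thus $r_B/r_R=K(u)=\kappa_M$. The expected time spent in states $1,\dots,N-2$ is finite and does not depend on $\eta$. Hence
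$$\mathbb E[\tau_B]=\frac{r_B^{N-2}}{\eta}+O(1),\qquad \mathbb E[\tau_R]=\frac{r_R^{N-2}}{\eta}+O(1),$$
which proves Part 2. □

## 5. Numerical Values, Dead Ends and the Best Case

For $M=2$ we have $K(u)=1+u/(2+u)^2$, so $\kappa_2=9/8$. The urn in the introduction is therefore extremal. As $M\to\infty$, the constants increase to $\max_{u>0}(1+1/u)(1-e^{-u})$. The table gives rounded values of the supremum of $\mathbb E[\tau_B]/\mathbb E[\tau_R]$.

| | $M=2$ | $M=3$ | $M=4$ | $M\to\infty$ |
|---|---|---|---|---|
| $N=3$ | 1.125 | 1.176 | 1.204 | 1.298 |
| $N=5$ | 1.42 | 1.63 | 1.74 | 2.19 |
| $N=12$ | 3.25 | 5.06 | 6.39 | 13.6 |

Carden and Walker also asked about *dead ends*, which are states from which the goal is inaccessible. Steps 1–3 did not use accessibility, so they bound the risk of entering such a state.

**Corollary 1.** *In any MDP, with or without dead ends, the probability of visiting a state $y\ne N$ before the goal is at most $\kappa_M^{N-2}$ times as large under BW as under RAS. This factor is attained.*

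**Proof.** Redirect every action at $y$ to the goal. The two probabilities are unchanged and now equal $G_B(y)$ and $G_R(y)$. For equality, take $\eta=0$ and $y=N-1$ in (7). □

In the other direction, the advantage of BW is also at most exponential, with base $2$ for every $M$. We use the Green tree formula [11, Equation (1.7)]. Consider a finite Markov chain in which $N$ is accessible from every state. Weight each spanning forest, directed toward its roots, by the product of the transition probabilities of its edges. Then the expected number of visits to $y$ before $N$, starting from $1$, equals
$$\frac{\text{total weight of forests with roots }y,N\text{ in which }1\text{ lies in the tree of }y}{\text{total weight of trees with root }N}. \tag{12}$$

**Theorem 2.** *Every MDP with $N$ states and $M$ actions satisfies*
$$G_B(y)\ge\frac{M+1}{2M}\,2^{-(N-2)}\,G_R(y)\qquad(y\ne N),$$
*and this constant is best possible. The infimum of $\mathbb E[\tau_B]/\mathbb E[\tau_R]$ lies between $\frac{M+1}{2M}2^{-(N-2)}$ and $2^{-(N-2)}$.*

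**Proof.** Delete the non-goal states that cannot be visited before the goal, which only strengthens the bound to be proved. Every remaining $i\ne N$ has $G_B(i)>0$, because BW can follow any feasible path without repeated states. By Theorem 1, $G_B(i)$ is finite.

Let $F(i,a)$ be the expected number of uses of action $a$ at $i$ before $\tau_B$. Within a block, the first of two actions $a,b$ to be used, if either is used, is equally likely to be each. Summing over blocks gives $F(i,b)\ge F(i,a)/2$.

The function $G_B$ satisfies the balance equations of the Markov chain that chooses $a$ at $i$ with probability $\pi(a\mid i)=F(i,a)/G_B(i)>0$. So $G_B$ gives the expected visit counts of that chain. Let $p'$ be its transition matrix, let $\bar p$ be the matrix for RAS, and set $c_i=M\max_a\pi(a\mid i)$. The bound on $F$ gives
$$\tfrac12c_i\,\bar p_{ij}\le p'_{ij}\le c_i\,\bar p_{ij},\qquad c_i\le\frac{2M}{M+1}.$$
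A forest has exactly one edge leaving each non-root state. Hence (12) yields
$$\frac{G_B(y)}{G_R(y)}\ge\frac{\prod_{i\ne y,N}(c_i/2)}{\prod_{i\ne N}c_i}=\frac{2^{-(N-2)}}{c_y},$$
which proves both lower bounds.

For sharpness, let action $1$ always lead to the goal. At $i\le N-2$, let each other action advance to $i+1$ with probability $\eta$ and otherwise stay at $i$. The probability of advancing is $(M-1)\eta+O(\eta^2)$ under RAS and $(M-1)\eta/2+O(\eta^2)$ under BW. At $N-1$, let the other actions stay put. Once there, the expected stay is $M$ under RAS and $(M+1)/2$ under BW. Taking $y=N-1$ and $\eta\to0$ gives the stated constant.

Finally, let every action at $N-1$ instead reach the goal with probability $\eta'$ and otherwise stay put. Letting $\eta'\to0$ and then $\eta\to0$ makes the ratio of expected hitting times tend to $2^{-(N-2)}$. □

## 6. Conclusions

Sampling actions without replacement can multiply the expected time to reach a goal by a factor arbitrarily close to $\kappa_M^{N-2}$, and never by more. Several questions remain.

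*What happens in a typical process?* The conjecture in [7] that the effect fades in larger processes fails if it is read as a worst-case statement. It was motivated by randomly generated MDPs, however, and Theorem 1 does not decide that version.

*What is the exact best case for the hitting time?* Theorem 2 is sharp for the time spent in a given state. For the total time it leaves a factor of $2M/(M+1)$.

*Which structural assumptions prevent an exponential loss?* The examples in (7) have one-way transitions and a very slow state. It would be useful to know the worst case when the RAS chain is simple random walk on an undirected graph.

## Appendix A. Proof of Lemma 2

Substitution shows that $\sigma=\Lambda/2$ for $\Lambda\le3/2$, that $\sigma=3\Lambda/(3+2\Lambda)$ for $3/2\le\Lambda\le3$, and that $\sigma=1$ for $\Lambda\ge3$. Also,
$$x(\Lambda)=\frac{\Lambda(3-2\Lambda)}{6+\Lambda}\quad(\Lambda\le3/2),\qquad x(\Lambda)=0\quad(\Lambda\ge3/2).$$

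**Part (a).** The case $\lambda=0$ is an equality, so assume $\lambda\ne0$. Write $\mu=\mu(\lambda)$ and
$$H(t)=(1+\lambda)\int_0^te^{-(\lambda+\mu)s}ds+(1-t)e^{-\lambda t}.$$
We must show $H\le1$. The function $e^{\lambda t}H'(t)=(1+\lambda)e^{-\mu t}-1-\lambda(1-t)$ is convex and vanishes at $0$, so once positive it stays positive. Hence $H$ is largest at an endpoint. We have $H(0)=1$ and
$$H(1)-1=\frac{1-\mu-(1+\lambda)e^{-\lambda-\mu}}{\lambda+\mu}.$$
If $\lambda\ge3$, then $\mu=1$ and this is negative. For $-1<\lambda<3$, the numerator has the sign of $-J(\lambda)$, where
$$J(\lambda)=\log(1+\lambda)-\lambda-\mu-\log(1-\mu).$$
Now $J(0)=0$ and
$$J'(\lambda)=\frac{4\lambda^4}{(1+\lambda)(3-\lambda)(3+2\lambda)^2}\ge0.$$
So both $J(\lambda)$ and $\lambda+\mu$ have the sign of $\lambda$, and $H(1)\le1$.

**Part (b).** Differentiation shows that $\log(1+s)\le s(6+s)/(6+4s)$ for $s\ge0$. Therefore
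$$\frac1t\int_0^t\log h(s)\,ds-\log h(t)=(M+1)\Big(1-\frac{\log(1+\theta t)}{\theta t}\Big)\ge\frac{3(\Lambda+\theta)}{6+4\theta}\,t.$$
For $\Lambda\le3/2$, the coefficient of $t$ is at least $\Lambda/2$. For $\Lambda\ge3/2$, it is at least $3\Lambda/(3+2\Lambda)$, because
$$(\Lambda+\theta)(3+2\Lambda)-\Lambda(6+4\theta)=(2\Lambda-3)(\Lambda-\theta)\ge0.$$

**Part (c).** Put $u=\Lambda(1-t)$. For $u>0$ we have $1/z(u)=u+u/((1+u/M)^M-1)$. The binomial theorem and $\gamma\ge1/2$ then give, for all $u\ge0$,
$$\frac1{z(u)}\le u+\frac1{1+\gamma u/2+\gamma(2\gamma-1)u^2/6}\le u+\frac4{4+u}. \tag{A1}$$

First suppose $\Lambda\le3/2$. From $L(u)\ge u/2+u^2/6$ we get $V(u)-u\ge1-\gamma u/2+\gamma u^2/6$. Moreover,
$$\Big(1-\frac{\gamma u}2+\frac{\gamma u^2}6\Big)\Big(1+\frac{\gamma u}2+\frac{\gamma(2\gamma-1)u^2}6\Big)=1+\gamma^2\Big(\frac{u^2}{12}+\frac{(1-\gamma)u^3}6+\frac{(2\gamma-1)u^4}{36}\Big)\ge1.$$
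So $V(u)z(u)\ge1$ by (A1). For $0<s<3/2$,
$$V'(s)-\frac{V(s)}2=\frac{(1-\gamma)(1-s)}2+\frac{\gamma(3s+s^2)}{4(3-s)^2}\ge0.$$
Indeed, both terms are nonnegative for $s\le1$, and for $s\ge1$ they are at least $-(1-\gamma)/4$ and $\gamma/4$. Hence $V(\Lambda)\ge V(u)e^{(\Lambda-u)/2}=V(u)e^{\sigma t}$, which proves (c) in this case.

For $\Lambda\ge3/2$ we have $V(\Lambda)=1+\Lambda$. By (A1), it suffices to prove
$$(1+\Lambda)e^{-\sigma t}-\Lambda(1-t)\ge\frac4{4+\Lambda(1-t)}. \tag{A2}$$
Suppose $\Lambda\le3$, and set $s=\sigma t/3$. We have $e^{-r}\ge1-r+r^2/3$ on $[0,1]$, and $(1+\Lambda)\sigma=\Lambda(1+\sigma/3)$. So the left side of (A2) is at least $1-\Lambda s(1-t-s)$. Since $0\le s\le t/3$,
$$s(1-t-s)\le(1-t)\min\Big\{\frac{1-t}4,\frac t3\Big\}\le\frac{1-t}7.$$
The left side of (A2) is therefore at least $1-u/7$, which is at least $4/(4+u)$ because $u\le3$.

For $\Lambda\ge3$ we have $\sigma=1$. The left side of (A2) increases with $\Lambda$ and the right side decreases, so the case $\Lambda=3$ suffices.

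**Part (d).** Define
$$c(u)=\sum_{j=2}^{M+1}\binom{M+1}{j}\frac{u^{j-2}}{M^j},$$
so that $(1+u/M)^{M+1}-(1+u/M)=u+u^2c(u)$. Differentiating $K$ gives
$$(\log K)'(u)=\frac{1-c(u)}{(1+u)(1+u\,c(u))}. \tag{A3}$$
Since $c(u)\ge c(0)=1-\gamma/2\ge1/2$, this is at most $\gamma/((1+u)(2+u))$. Thus
$$\frac{d}{du}\log\frac{(1+u/M)^{(M-1)/2}}{K(u)}\ge\frac{\gamma}{2+u}-\frac{\gamma}{(1+u)(2+u)}\ge\frac{2\gamma u}{(2+u)^3}.$$
The integral of the last expression over $[0,\Lambda]$ is $\frac\gamma2\left(\frac{\Lambda}{2+\Lambda}\right)^2$. As $x(\Lambda)\le\Lambda/(2+\Lambda)$, the bound by $(1+\theta)^{(M-1)/2}$ follows.

The bound by $\kappa_M$ is immediate for $\Lambda\ge3/2$, so let $\Lambda<3/2$. Write $\varepsilon=1/M$. Comparison with a geometric series gives
$$\sum_{j\ge4}\frac{(3/2)^{j-2}}{j!}\le\frac3{32}\Big(1+\frac{3/10}{1-1/4}\Big)<\frac2{15}.$$
Separating the term $j=3$ from the terms $j\ge4$, we obtain
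$$c(3/2)-c(0)\le\gamma(1+\varepsilon)\Big(\frac14+\frac2{15}(1-2\varepsilon)\Big)=\gamma\,\frac{23+7\varepsilon-16\varepsilon^2}{60}\le\frac{2\gamma}5.$$
By convexity, $1-c(u)\ge\gamma(1/2-4u/15)>0$ on $[0,3/2]$. Apply (A3), and then Chebyshev's integral inequality for two decreasing functions:
$$\log\frac{K(3/2)}{K(\Lambda)}\ge\gamma\int_\Lambda^{3/2}\frac{1/2-4u/15}{(1+u)^2}\,du\ge\gamma\cdot\frac{9-4\Lambda}{30}\cdot\frac{3-2\Lambda}{5(1+\Lambda)}.$$
This is at least $\gamma x(\Lambda)^2/2$ provided that
$$(9-4\Lambda)(6+\Lambda)^2\ge75(3-2\Lambda)(\Lambda^2+\Lambda^3).$$
On $[0,3/2]$, the left side decreases to $168.75$. The maxima of $(3-2\Lambda)\Lambda^2$ and $(3-2\Lambda)\Lambda^3$ are $1$ and $\frac34\left(\frac98\right)^3<1.1$, so the right side is below $158$. Hence $K(\Lambda)e^{\gamma x(\Lambda)^2/2}\le K(3/2)\le\kappa_M$. □
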